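\documentclass[abstract,11pt]{scrartcl}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\du}{d_{\mathrm{u}}}
\newcommand{\dy}{d_{\mathrm{y}}}

\title{Robustness limits of extremum seeking control with bounded input amplitude}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much robustness an extremum seeking controller can achieve with a given input amplitude. Consider a single integrator in $\R^N$, $N\geq2$, with objective function $-|x|^2/2$, inputs of Euclidean norm at most $1$, input disturbances of norm at most $\delta\in(0,1)$, and output disturbances of size at most $\varepsilon$. We prove that the smallest worst-case asymptotic loss among all deterministic causal controllers is $\varepsilon(1-\delta^2)^{-(N+1)/2}$, up to factors that are polynomial in $N$ and independent of $\delta$ and $\varepsilon$. Hence the noise gain is polynomial in $N$ if and only if the amplitude exceeds the input disturbance by a factor of order at least $\sqrt{N/\ln N}$. The upper bound comes from a switching law that only uses $\delta$, $\varepsilon$, and a Lipschitz constant of the gradient. For the source signal $1/(1+|x|^2)$, fixed $\delta$, and large $N$, exponentially small output disturbances can make every such controller lose the source. We also show that the exponent $(N+1)/2$ is optimal, for $\delta$ near $1$ and small $\varepsilon$, for smooth, forward complete, fully actuated systems whose drift vanishes at a nondegenerate maximum.
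\end{abstract}

\section{Introduction}\label{sec:1}
Most extremum seeking methods probe an unknown objective function with a dither signal and correlate the response with that signal \cite{KW,Duerr}. A disturbance that is correlated with the dither is then mistaken for gradient information. Suttner and Dashkovskiy \cite{SD} proved that a generalization of the scheme in \cite{ZSK} has properties similar to input-to-state stability (ISS) despite this effect. Their result allows arbitrary bounded disturbances in both the input and the output. ISS-like properties of Lie bracket approximations are also studied in \cite{LEM}. The guarantee in \cite{SD} requires a sufficiently large dither frequency, and the input amplitude grows in proportion to this frequency. Since every actuator saturates, two questions arise. Is a large amplitude needed for robustness, or is it only needed for the averaging argument? And how robust can any controller be if the amplitude is prescribed?

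We answer both questions for the single integrator in $\R^N$, $N\geq2$. Let $\delta\in(0,1)$ be the ratio of the bound on the input disturbance to the input amplitude, both in the Euclidean norm. For the objective function $-|x|^2/2$, let $G(N,\delta)$ be the smallest worst-case gain from the output disturbance to the asymptotic loss among all deterministic causal controllers. Our main result (Theorem~\ref{thm:gain}) states that
\begin{equation}\label{eq:main}
c\,N^{-1}A\ \leq\ G(N,\delta)\ \leq\ C\,N^4A,\qquad A=A(N,\delta):=(1-\delta^2)^{-(N+1)/2},
\end{equation}
with absolute constants $c,C>0$. For each fixed $N$, this is the exact order in $\delta$; for example, the gain is of order $(1-\delta)^{-3/2}$ in the plane. For each fixed $\delta$, it gives the exact exponential rate in $N$. Thus an amplitude that exceeds the input disturbance by a constant factor leads to an exponentially large gain. A polynomial gain is possible precisely when this factor is of order at least $\sqrt{N/\ln N}$. In this sense, large amplitudes are necessary, and neither higher frequencies nor better filters can replace them. The effect is caused by the two disturbances together, since either one alone permits an arbitrarily small loss.

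Once $A$ exceeds a constant multiple of $N$, the lower bound holds from every initial state, even if the controller knows that state and the objective function, and the loss eventually stays large forever. For a decaying source signal, the same construction drives the state to infinity (Theorem~\ref{thm:source}). The upper bound extends to unknown objective functions with a Lipschitz gradient (Theorem~\ref{thm:upper}). The exponent $(N+1)/2$ persists, for $\delta$ near $1$ and small noise, for smooth fully actuated systems whose drift vanishes at a nondegenerate maximum (Theorem~\ref{thm:general}). We do not determine the correct power of $N$ in \eqref{eq:main}, and our absolute constants are far too crude for numerical design. As in \cite{SD}, the worst case is taken over all bounded signals. We make no claim about a random dither that is independent of the disturbances.

Extremum seeking with bounded inputs is treated, e.g., in \cite{SK,Silva,Aminde}. These papers establish convergence of particular control laws. An input disturbance can also be read as the velocity of a moving source, which links our problem to pursuit with range measurements. In \cite{BBH}, capture is proved in a planar discrete-time game for speed ratios below $1/2$, while larger ratios and sensing errors are explored by simulation. In zeroth-order optimization, it is known that bounded noise can hide a direction from all queries outside two small spherical caps \cite{LR,PPTG}. We borrow this hiding principle. However, those results bound a finite number of queries to a fixed function. Here the controller measures continuously and forever, and its own motion changes the hidden direction. We are not aware of an earlier two-sided estimate for this setting.

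The proof of the lower bound constructs a large family of trajectories with one common output. It starts from the fact that the direction of a rod dragged by one end evolves by M\"obius transformations \cite{Foote,LT}. We let the length of the rod vary in such a way that each input can only expose two caps of an explicit size in a moving frame. Exposed trajectories are replaced by means of a random interpolation and a magnification of the frame, in the spirit of Schmidt's game \cite{Schmidt}. The control law for the upper bound tests directions one after another, as in direct and cyclic search \cite{KLT,Aminde}. To match the lower bound, it sweeps the sphere by latitudes and steps back whenever the disturbance has had time to move the gradient past the sweep.

Sections~\ref{sec:2} and~\ref{sec:3} fix the notation and the notions of robustness. Section~\ref{sec:4} contains the tools for the lower bound. Both bounds are stated in Section~\ref{sec:5} and combined in Section~\ref{sec:6}. The longer proofs are collected in Appendix~\ref{sec:app}.

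\section{Notation and Definitions}\label{sec:2}
Throughout the paper, $N\geq2$. We write $\ip{\cdot}{\cdot}$ and $|\cdot|$ for the Euclidean inner product and norm, $\Ball$ and $\Sph$ for the closed unit ball and the unit sphere of $\R^N$, and $\angle$ for the angle between unit vectors. The uniform probability measure on $\Sph$ is denoted by $\sigma$, and $r_+:=\max\{r,0\}$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

For $k\geq1$ and $\theta\in(0,\pi/2]$, let $\sigma_k(\theta)$ be the normalized measure of a cap of angular radius $\theta$ in the $k$-dimensional unit sphere. The quotient $\sigma_k(\theta)/\sin^k\theta$ is proportional to $\int_0^1t^{k-1}(1-t^2\sin^2\theta)^{-1/2}\dd t$ and therefore increases with $\theta$. Its values at the two ends give the standard estimates
\begin{equation}\label{eq:cap}
\frac{\sin^k\theta}{\pi\sqrt{k}}\ \leq\ \sigma_k(\theta)\ \leq\ \frac{\sin^k\theta}{2}.
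\end{equation}

On $\R\times\R^N$, we use the Minkowski form $[(p^0,p),(q^0,q)]:=p^0q^0-\ip{p}{q}$. Let $\mathcal{L}$ be the group of linear maps that preserve this form and the cone $\{p^0\geq|p|\}$. For $\Lambda\in\mathcal{L}$ and $n\in\Ball$, define $J_\Lambda(n)>0$ and $\Lambda\cdot n\in\Ball$ by
\[
\Lambda(1,n)\ =\ J_\Lambda(n)\,(1,\Lambda\cdot n).
\]
This is a group action that preserves $\Sph$. We set
\[
\mu_\Lambda:=\Lambda\cdot0,\qquad\gamma_\Lambda:=J_\Lambda(0)=(1-|\mu_\Lambda|^2)^{-1/2}\geq1,
\]
and drop the index $\Lambda$ if no confusion is possible. Let $n$ be a curve in $\Sph$ and $g=\Lambda\cdot n$. Taking the Minkowski square of $\Lambda(0,\dot n)=\dot J\,(1,g)+J\,(0,\dot g)$, we get
\begin{equation}\label{eq:conf}
|\dot g|\ =\ |\dot n|/J_\Lambda(n).
\end{equation}
For $u\in\R^N$, the linear map $X(u)(p^0,p):=(\ip{u}{p},p^0u)$ belongs to the Lie algebra of $\mathcal{L}$. If $\Lambda'=X(u)\Lambda$, where the prime is the derivative in some parameter, and if $g=\Lambda\cdot n$ with fixed $n$, then
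\begin{equation}\label{eq:flow}
g'\ =\ u-\ip{u}{g}g,\qquad\gamma'\ =\ \gamma\,\ip{u}{\mu}.
\end{equation}
Finally, let $Z=\exp(zX(a))$ with $a\in\Sph$ and $z>0$. Then $Z\cdot a=a$, and $Z\cdot n\to a$ as $z\to\infty$ for every $n\in\Sph\setminus\{-a\}$. Moreover,
\begin{equation}\label{eq:zoom}
J_Z(n)=\cosh z+\ip{a}{n}\sinh z,\qquad e^{-z}\ \leq\ \gamma_{\Lambda Z}/\gamma_\Lambda\ \leq\ e^{z}.
\end{equation}
The inequalities follow from $\gamma_{\Lambda Z}=J_\Lambda(a\tanh z)\cosh z$. Indeed, $J_\Lambda$ is affine and positive on $\Ball$, so that $|J_\Lambda(n)-\gamma_\Lambda|\leq\gamma_\Lambda|n|$.

\section{Robustness Notions}\label{sec:3}
Let $\psi\colon\R^N\to\R$ be a continuous objective function, which is to be maximized. Until Section~\ref{sec:63}, we consider the system
\begin{equation}\label{eq:sys}
\dot x(t)=u(t)+\du(t),\qquad y(t)=\psi(x(t))+\dy(t),
\end{equation}
where $\delta\in(0,1)$ and $\varepsilon>0$ are given and the measurable signals $u,\du,\dy$ satisfy
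\begin{equation}\label{eq:bounds}
|u(t)|\leq1,\qquad|\du(t)|\leq\delta,\qquad|\dy(t)|\leq\varepsilon\qquad\forall t\geq0.
\end{equation}

\begin{defn}
A \emph{controller} is a map $\mathcal{C}$ that assigns to every measurable, locally bounded $y\colon[0,\infty)\to\R$ a measurable $u=\mathcal{C}y\colon[0,\infty)\to\Ball$ and that is causal: if $y=\tilde y$ on $[0,t)$, then $\mathcal{C}y=\mathcal{C}\tilde y$ almost everywhere on $[0,t]$. A \emph{solution} is a pair $(x,y)$ on $[0,\infty)$, with $x$ locally absolutely continuous, that satisfies \eqref{eq:sys} with $u=\mathcal{C}y$ for some disturbances as in \eqref{eq:bounds}. The differential equation is understood almost everywhere.
\end{defn}

There is no restriction on the memory or the bandwidth of a controller.

\begin{defn}\label{def:gain}
For $\psi(x)=-|x|^2/2$, the \emph{optimal noise gain} is
\[
G(N,\delta)\ :=\ \inf_{\mathcal{C}}\ \sup_{(x,y)}\ \limsup_{t\to\infty}\frac{\psi(0)-\psi(x(t))}{\varepsilon},
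\]
where the supremum is taken over all solutions for the controller $\mathcal{C}$.
\end{defn}

A common rescaling of space and time shows that $G$ does not depend on $\varepsilon$.

\begin{rem}\label{rem:scale}
A rescaling of time reduces the bounds $|u|\leq U$, $|\du|\leq\delta U$ to \eqref{eq:bounds}. A causal law without an a priori input bound, such as the one in \cite{SD}, becomes a controller after saturation at the level $U$. For such a law, each of our lower bounds provides disturbances under which either the stated loss occurs or the input exceeds $U$.
\end{rem}

\begin{rem}\label{rem:hold}
We repeatedly use the following construction. Let $\Psi$ be a continuous real signal that depends causally on $u$ and whose modulus of continuity on bounded intervals is bounded independently of $u$. At some time $t'$, continue $y$ by the constant $\Psi(t')$ and apply $\mathcal{C}$. At the first time at which $|y-\Psi|=\varepsilon/2$, reset $y$ to the current value of $\Psi$ and repeat. By causality, a reset does not change the past, and the resets do not accumulate. The result is a piecewise constant $y$ with $|y-\Psi|\leq\varepsilon/2$, which we call the \emph{held version} of $\Psi$. The choice $\du=0$, $\Psi=\psi(x)$ shows that every controller has a solution from every initial state.
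\end{rem}

\section{Motions with a Common Output}\label{sec:4}
Throughout this section, we suppose that $\alpha\in(0,1)$ and $s:=1-\alpha^2$. Given an input $u$ and a small constant $\lambda$, we consider the \emph{reference system}
\begin{equation}\label{eq:ref}
\dot\Lambda\ =\ \frac1\rho\,X(u)\,\Lambda,\qquad\dot\rho\ =\ s\,\big(\ip{u}{\mu}+\lambda\big)
\end{equation}
on $\mathcal{L}\times(0,\infty)$. A prime now denotes the derivative with respect to the time $\tau$ defined by $\mathrm{d}\tau=\mathrm{d}t/\rho$. By \eqref{eq:flow}, the \emph{scale} $P:=\rho\,\gamma^{-s}$ satisfies
\begin{equation}\label{eq:P}
P\leq\rho,\qquad P'=s\lambda P.
\end{equation}
Thus the input has no influence on $P$ as a function of $\tau$.

For every \emph{label} $n\in\Sph$, let $g=\Lambda\cdot n$ and $x=\rho g$. All these trajectories have the same norm $\rho$, so a radial objective function cannot distinguish them. By \eqref{eq:flow}, they satisfy $\dot x=u+(s\lambda-q)g$, where
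\begin{equation}\label{eq:q}
q\ =\ q(u,\Lambda,n)\ :=\ \ip{u}{\Lambda\cdot n-s\mu_\Lambda}.
\end{equation}
If $\alpha$ is slightly smaller than $\delta$, then the required input disturbance is admissible as long as $|q|\leq\alpha$. Any excess must be absorbed by the output disturbance. The next estimate shows that the mean excess is small in every frame $\Lambda$. It is the source of the exponent in \eqref{eq:main}.

\begin{lem}\label{lem:tail}
Suppose that $(N+1)\alpha^2\geq2$. Then, for every $u\in\Ball$ and every $\Lambda\in\mathcal{L}$,
\[
\int_\Sph\big(|q(u,\Lambda,n)|-\alpha\big)_+\dd\sigma(n)\ \leq\ \frac{8}{N\alpha}\,s^{(N+1)/2}\,\gamma_\Lambda^{-2s}.
\]
\end{lem}

The proof is given in Appendix~\ref{app:tail}. Over an infinite time interval, the controller may still expose every fixed label. We therefore also move the labels. The next lemma will be used to bound the disturbance needed for this.

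\begin{lem}\label{lem:side}
Let $u\in\Ball$, $\Lambda\in\mathcal{L}$, and $b_\pm:=\Lambda^{-1}\cdot(\pm u)$. Then, for every $n\in\Sph$,
\[
(1-\ip{b_+}{n})(1-\ip{b_-}{n})\ \leq\ J_\Lambda(n)^2\,\big(1-\ip{u}{\Lambda\cdot n}^2\big).
\]
\end{lem}
\begin{proof}
The identity $[(1,\pm u),\Lambda(1,n)]=[\Lambda^{-1}(1,\pm u),(1,n)]$ holds for all $n\in\Ball$ and reads
\[
J_\Lambda(n)\,(1\mp\ip{u}{\Lambda\cdot n})\ =\ \gamma\,(1\mp\ip{u}{\mu})\,(1-\ip{b_\pm}{n}),
\]
where the constant factor is found by setting $n=0$. Multiply the two equations and use $\gamma^2(1-\ip{u}{\mu}^2)\geq1$.
\end{proof}

The following result connects a large set of labels to a large set of labels in a magnified frame, along curves that are slow and have a small cost.

\begin{prop}\label{prop:renew}
There is an absolute constant $z\geq1$ with the following property, where $Z_a:=\exp(zX(a))$. Let $\Theta,I>0$, let $b_\pm\colon[0,\Theta]\to\Ball$ be measurable, and let $W\colon[0,\Theta]\times\Sph\to[0,\infty)$ be measurable in $\tau$ and continuous in $n$ with $\int_0^\Theta\int_\Sph W\dd\sigma\dd\tau\leq I$. Let $S\subset\Sph$ be closed with $\sigma(S)\geq9/10$. Then there exist $a\in\Sph$ and $S^+\subset\Sph$ with $\sigma(S^+)\geq9/10$ such that, for every $m\in S^+$, some Lipschitz curve $n\colon[0,\Theta]\to\Sph$ satisfies $n(0)\in S$, $n(\Theta)=Z_a\cdot m$, and
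\begin{align}
&|n'|\ \leq\ \frac8\Theta\sqrt{(1-\ip{b_+}{n})(1-\ip{b_-}{n})}\quad\text{almost everywhere},\label{eq:speed}\\
&\int_0^\Theta W(\tau,n(\tau))\dd\tau\ \leq\ 200\,I.\label{eq:cost}
\end{align}
\end{prop}

The proof is given in Appendix~\ref{app:renew}.

\section{Extremum Seeking Control}\label{sec:5}
Recall that $A=(1-\delta^2)^{-(N+1)/2}$. The tools of Section~\ref{sec:4} lead to the following obstruction, which is proved in Appendix~\ref{app:lower}.

\begin{thm}\label{thm:lower}
There is an absolute constant $C_0\geq1$ with the following property. Suppose that $A\geq C_0N$ and that $\psi(x)=f(|x|)$ with continuous $f$. Let $R\in(0,\infty]$ be such that, for all $r,\rho>0$,
\begin{equation}\label{eq:f}
|r^2-\rho^2|\leq\frac{C_0}{A}\min\{\rho,R\}^2\quad\Longrightarrow\quad|f(r)-f(\rho)|\leq\frac\varepsilon2.
\end{equation}
Then, for every controller and every $x_0\in\R^N$, there is a solution with $x(0)=x_0$ and
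\[
\liminf_{t\to\infty}|x(t)|\ \geq\ R.
\]
\end{thm}

Next, we construct a controller that matches this bound. Define
\[
\theta_0:=\arccos\delta,\qquad Q:=\lceil30N/\sin\theta_0\rceil,\qquad\phi:=\pi/Q.
\]
An input of norm one increases $\psi$ against every input disturbance if its angle with the gradient is less than $\theta_0$. We arrange the candidate inputs on $Q+1$ latitudes. Let $e_1$ be the first unit vector of $\R^N$.

\begin{lem}\label{lem:cover}
There exist an integer $M\leq CN^2\sin^{2-N}\theta_0$ and vectors $v_{j,i}\in\Sph$, $0\leq j\leq Q$, $1\leq i\leq M$, with the following property. If $g\in\Sph$ and $|\angle(g,e_1)-j\phi|\leq2\phi$, then $\angle(g,v_{j,i})\leq\theta_0-2\phi$ for some $i$.
\end{lem}

The proof is given in Appendix~\ref{app:upper}. For a parameter $L>0$, define $\Gamma,h,\nu>0$ by
\begin{equation}\label{eq:par}
\Gamma^2:=\frac{312\,ML\varepsilon}{\phi^2\sin\theta_0},\qquad h:=\frac{12\,\varepsilon}{\Gamma\phi\sin\theta_0},\qquad\nu:=\frac{\varepsilon}{13h}.
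\end{equation}
Since $A=\sin^{-(N+1)}\theta_0$, we have
\begin{equation}\label{eq:Gamma}
\Gamma^2\ \leq\ C\,N^4A\,L\,\varepsilon.
\end{equation}

\begin{defn}\label{def:sweep}
The \emph{sweeping controller} with parameters $(\delta,\varepsilon,L)$ runs a sequence of stages, each of which consists of trials.
\begin{itemize}
\item A \emph{trial} of $v\in\Sph$ that starts at time $t'$ applies $u=v$ until $\min\{t^+,t^-,t'+h\}$, where
\[
t^\pm\ :=\ \inf\{t>t'\ |\ \pm(y(t)-y(t'))\geq3\varepsilon\}.
\]
It is a \emph{success} if $t^+<\min\{t^-,t'+h\}$ and a \emph{failure} otherwise.
\item A \emph{stage} at level $j\in\{0,\ldots,Q\}$ performs trials of $v_{j,i}$, starting with $i=1$. The index $i$ is kept after a success and increased by one after a failure.
\item The stage ends at its $M$th failure or at its $(12M)$th success, whichever comes first. In the first case, the next level is $j+1$ modulo $Q+1$. In the second case, it is $\max\{j-1,0\}$.
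\end{itemize}
The first stage has level $0$. If the trials accumulate at a finite time, then $u:=0$ afterwards.
\end{defn}

Trials do not accumulate along solutions, as the next proposition shows. Hence every choice of an initial state and of disturbances determines a solution, trial by trial.

\begin{prop}\label{prop:sweep}
Let $u$ be the response of the sweeping controller to $y$, and let $\Psi\colon[0,\infty)\to\R$ be locally Lipschitz with $|y-\Psi|\leq\varepsilon$. Then the trials do not accumulate. Suppose, in addition, that a Lipschitz curve $\xi\colon[t_1,t_2]\to\R^N$ satisfies
\begin{equation}\label{eq:xi}
|\xi|\geq\Gamma,\qquad|\dot\xi|\leq2L,\qquad\dot\Psi\geq\ip{\xi}{u}-\delta|\xi|
\end{equation}
almost everywhere on $[t_1,t_2]$. Then $\Psi(t_2)-\Psi(t_1)\geq\nu\,(t_2-t_1)-\Gamma^2/L$.
\end{prop}

The proof is also given in Appendix~\ref{app:upper}. We obtain the following global estimate.

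\begin{thm}\label{thm:upper}
Suppose that $\psi$ has an $L$-Lipschitz gradient and attains its maximum $y_\ast$. Let $\Delta:=\sup\{y_\ast-\psi(p)\ |\ |\nabla\psi(p)|\leq\Gamma\}$. Then every solution for the sweeping controller satisfies
\begin{equation}\label{eq:iss}
y_\ast-\psi(x(t))\ \leq\ \max\{y_\ast-\psi(x(0))-\nu t,\ \Delta\}+\Gamma^2/L\qquad\forall t\geq0.
\end{equation}
In particular, if $|\nabla\psi|^2\geq2\ell\,(y_\ast-\psi)$ on $\R^N$ for some $\ell\in(0,L]$, then
\[
\limsup_{t\to\infty}\big(y_\ast-\psi(x(t))\big)\ \leq\ C\,N^4A\,(L/\ell)\,\varepsilon.
\]
\end{thm}
\begin{proof}
The signals $\Psi=\psi(x)$ and $\xi=\nabla\psi(x)$ always satisfy the last two conditions in \eqref{eq:xi}. Fix $t\geq0$. If $|\xi(t)|\leq\Gamma$, then \eqref{eq:iss} is clear. If $|\xi|>\Gamma$ on $[0,t]$, apply Proposition~\ref{prop:sweep} on $[0,t]$. Otherwise, apply it on $[t_1,t]$, where $t_1<t$ is the last time with $|\xi(t_1)|\leq\Gamma$. The final claim follows from $\Delta\leq\Gamma^2/(2\ell)$ and \eqref{eq:Gamma}.
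\end{proof}

\section{Examples}\label{sec:6}
We now combine the two bounds for a quadratic objective function, for a decaying source signal, and for nonlinear control systems.

\subsection{Quadratic objective function}
\begin{thm}\label{thm:gain}
Let $\psi(x)=-|x|^2/2$.
\begin{enumerate}[label=(\alph*)]
\item If $A\geq C_0N$, then, for every controller and every initial state, there is a solution with $\liminf_{t\to\infty}|x(t)|^2\geq A\varepsilon/C_0$.
\item Estimate \eqref{eq:main} holds for every $N\geq2$ and every $\delta\in(0,1)$.
\item For a sequence $(\delta_N)$ in $(0,1)$, the gain $G(N,\delta_N)$ is bounded by a polynomial in $N$ if and only if $\delta_N=O(\sqrt{\ln N/N})$ as $N\to\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
Condition \eqref{eq:f} holds with $R^2=A\varepsilon/C_0$, which proves (a). The upper bound in (b) is Theorem~\ref{thm:upper} with $L=\ell=1$. The lower bound follows from (a) if $A\geq C_0N$. In the remaining case, it suffices to show that $G\geq1/32$.

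Given a controller, take the solution $(x,y)$ with $\du=0$ from Remark~\ref{rem:hold}. If $\limsup|x(t)|\geq\sqrt\varepsilon/4$, we are done. Otherwise, $|x|\leq\sqrt\varepsilon/4$ after some time $T$. Let $v(t):=\min\{\delta(t-T)_+,\sqrt\varepsilon/2\}\,e_1$. Then $|\psi(x+v)-\psi(x)|\leq\varepsilon/4$ at all times. Hence $(x+v,y)$ is also a solution, and eventually $|x+v|\geq\sqrt\varepsilon/4$.

Statement (c) follows from (b) and $\ln A=-\frac{N+1}2\ln(1-\delta^2)$.
\end{proof}

\begin{rem}
Both disturbances are needed for this result. If $\dy=0$, then the sweeping controller with an arbitrarily small parameter $\varepsilon$ achieves an arbitrarily small asymptotic loss for each $\delta<1$. If $\du=0$, then one excursion of length $l$ along each coordinate axis determines every coordinate of $x$ up to the error $2\varepsilon/l$. After that, the controller can move arbitrarily close to the maximizer and stop.
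\end{rem}

\subsection{Source seeking}
An escape from a decaying source under resonant noise is observed numerically in \cite{SD} for one tuning of a unicycle controller. For system \eqref{eq:sys}, the noise level at which an escape becomes unavoidable is $1/A$, up to a polynomial factor in $N$, provided that $A\geq C_0N$.

\begin{thm}\label{thm:source}
Let $\psi(x)=1/(1+|x|^2)$.
\begin{enumerate}[label=(\alph*)]
\item If $\varepsilon\leq c/(N^4A)$, then the sweeping controller with $L=2$ keeps every solution with $|x(0)|\leq1$ in the ball $|x|<2$.
\item If $A\geq C_0N$ and $\varepsilon\geq2C_0/A$, then, for every controller and every initial state, there is a solution with $|x(t)|\to\infty$ as $t\to\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
The gradient of $\psi$ is $2$-Lipschitz, and $|\nabla\psi(x)|\geq4/25$ for $1\leq|x|\leq2$. For small $c$, we have $\Gamma\leq4/25$ by \eqref{eq:Gamma}. An outward passage through this shell would decrease $\psi$ by $3/10>\Gamma^2/2$, which contradicts Proposition~\ref{prop:sweep}. This proves (a). For $f(r)=1/(1+r^2)$, we have $|f(r)-f(\rho)|\leq|r^2-\rho^2|/\rho^2$. Thus, in case (b), condition \eqref{eq:f} holds with $R=\infty$.
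\end{proof}

\subsection{Control-affine systems}\label{sec:63}
Finally, we replace the differential equation in \eqref{eq:sys} by
\begin{equation}\label{eq:aff}
\dot x\ =\ F_0(x)+F(x)\,(u+\du),\qquad F(x)\in\R^{N\times N},
\end{equation}
and keep \eqref{eq:bounds}. The drift may be unstable, the columns of $F$ need not commute, and $\psi$ need not be symmetric.

\begin{assum}\label{ass:1}
The maps $F_0$, $F$, and $\psi$ are smooth on $\R^N$, and \eqref{eq:aff} is forward complete for bounded measurable inputs. Moreover, $F_0(0)=0$, the matrix $F(0)$ is invertible, $\nabla\psi(0)=0$, and $\nabla^2\psi(0)$ is negative definite.
\end{assum}

\begin{thm}\label{thm:general}
Suppose that Assumption~\ref{ass:1} is satisfied. There exist $\delta_0\in(0,1)$ and $c_1,c_2>0$, which depend only on $F_0,F,\psi$, with the following property. For every $\delta\in(\delta_0,1)$, there are a neighborhood $\mathcal{U}$ of $0$ and $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0)$:
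\begin{enumerate}[label=(\alph*)]
\item There is a controller for which every solution with $x(0)\in\mathcal{U}$ satisfies
\[
\limsup_{t\to\infty}|x(t)|^2\ \leq\ c_2\,\varepsilon\,(1-\delta)^{-(N+1)/2}.
\]
\item For every controller and every initial state, there is a solution with
\[
\limsup_{t\to\infty}|x(t)|^2\ \geq\ c_1\,\varepsilon\,(1-\delta)^{-(N+1)/2}.
\]
\end{enumerate}
\end{thm}

The proof is given in Appendix~\ref{app:general}.

\appendix
\section{Appendix}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:tail}}\label{app:tail}
Since $q$ is linear in $u$, we may assume that $|u|=1$, and it suffices to bound the integral of $(q-\alpha)_+$ by half of the asserted value. Let $p:=\ip{u}{\mu}\in(-1,1)$ and $b_0:=\alpha+sp$. The integral vanishes if $b_0\geq1$. Otherwise,
\begin{equation}\label{eq:layer}
\int_\Sph(q-\alpha)_+\dd\sigma\ =\ \int_{b_0}^1\sigma\{n\ |\ \ip{u}{\Lambda\cdot n}>b\}\dd b.
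\end{equation}
Direct computation gives
\begin{equation}\label{eq:b0}
b_0-p=\alpha(1-\alpha p)>0,\qquad1-b_0^2=s\big((1-\alpha p)^2-p^2\big),\qquad1-b_0p\leq1-\alpha p.
\end{equation}
Fix $b\in[b_0,1)$ and let $(\eta^0,\eta):=\Lambda^{-1}(b,u)$. Invariance of the Minkowski form gives $\eta^0=\gamma(b-p)>0$ and $|\eta|^2=(\eta^0)^2+1-b^2$. It also shows that $\ip{u}{\Lambda\cdot n}>b$ if and only if $\ip{\eta}{n}>\eta^0$. This set is a cap of radius $\theta<\pi/2$ with
\[
\sin^{-2}\theta\ =\ H(b)\ :=\ 1+\gamma^2\,\frac{(b-p)^2}{1-b^2}.
\]
By \eqref{eq:cap}, its measure is at most $\frac12H(b)^{-(N-1)/2}$. From \eqref{eq:b0} and the weighted inequality of arithmetic and geometric means, we obtain
\[
H(b_0)\ \geq\ (s+\alpha^2\gamma^2)/s\ \geq\ \gamma^{2\alpha^2}/s.
\]
Next, we use $\gamma^{-2}\leq1-p^2$ and $(1-p^2)(1-b^2)+(b-p)^2=(1-bp)^2$ to get
\[
\frac{\mathrm{d}}{\mathrm{d}b}\ln H(b)\ =\ \frac{(b-p)^2}{\gamma^{-2}(1-b^2)+(b-p)^2}\cdot\frac{2(1-bp)}{(b-p)(1-b^2)}\ \geq\ \frac{2}{1-b^2}\cdot\frac{b-p}{1-bp}.
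\]
The last fraction increases with $b$ and is at least $\alpha$ at $b_0$, by \eqref{eq:b0}. Moreover, $1-b^2\leq2(1-b_0)\leq2(1-\alpha+s)\leq4s$. Hence the derivative of $\ln H$ is at least $\alpha/(2s)$, and \eqref{eq:layer} is bounded by
\[
\frac12\,s^{(N-1)/2}\,\gamma^{-(N-1)\alpha^2}\,\frac{4s}{(N-1)\alpha}.
\]
The hypothesis is equivalent to $(N-1)\alpha^2\geq2s$. Since $\gamma\geq1$ and $N-1\geq N/2$, the claim follows.\qed

\subsection{Proof of Proposition~\ref{prop:renew}}\label{app:renew}
For $a\in\Sph$, let $D_a:=\{m\in\Sph\ |\ \angle(m,-a)\geq1/50\}$. By \eqref{eq:cap}, $\sigma(D_a)\geq99/100$. Choose $z\geq1$ with $(1-\cos\frac1{50})\sinh z\geq20\pi$. By \eqref{eq:conf} and \eqref{eq:zoom}, the map $Z_a$ reduces the speed of every curve in $D_a$ by a factor of at least $20\pi$. It fixes $a$, and every point of $D_a$ is joined to $a$ by an arc in $D_a$ of length at most $\pi$. Therefore,
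\begin{equation}\label{eq:cell}
|Z_a\cdot m-a|\ \leq\ 1/20\qquad\forall m\in D_a.
\end{equation}

Let $a,m_0,m_1$ be independent and uniformly distributed on $\Sph$. The law of $Z_a\cdot m_0$ is invariant under rotations and hence uniform. Call a time $\tau$ \emph{free} if $\ip{b_+(\tau)}{a}\leq9/10$ and $\ip{b_-(\tau)}{a}\leq9/10$. By \eqref{eq:cap}, each time is free with probability at least $1-\sqrt{0.19}>1/2$. So the fraction of free times in $[0,\Theta]$ has mean at least $1/2$, and it is at least $1/4$ with probability at least $1/3$. Define the clock
\[
\chi_a(\tau)\ :=\ \min\Big\{1,\ \frac4\Theta\operatorname{meas}\{\tilde\tau\in[0,\tau]\ |\ \tilde\tau\text{ is free}\}\Big\}.
\]
It does not depend on $m_0,m_1$, and $\chi_a(\Theta)=1$ with probability at least $1/3$.

Almost surely, $m_0$ and $m_1$ lie on a unique great circle and divide it into two arcs. Select the shorter arc if it lies in $D_a$, and the longer arc otherwise. The intersection of $D_a$ with a great circle is connected. Hence the selected arc lies in $D_a$ whenever $m_0,m_1\in D_a$. Let $\hat m\colon[0,1]\to\Sph$ be its parametrization with constant speed from $m_0$ to $m_1$, and set
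\[
n(\tau)\ :=\ Z_a\cdot\hat m(\chi_a(\tau)).
\]
Suppose that $m_0,m_1\in D_a$. Then $|n'|\leq\frac1{20\pi}\cdot2\pi\cdot\frac4\Theta=\frac8\Theta\cdot\frac1{20}$ almost everywhere, and $n'=0$ at almost every time that is not free. At free times, \eqref{eq:cell} gives $1-\ip{b_\pm}{n}\geq1/20$. Thus \eqref{eq:speed} holds.

Now fix $\tau$ and condition on $a$. The point with parameter $\chi_a(\tau)$ on the shorter arc has a rotation invariant law, so it is uniform. The same is true for the longer arc. The point $\hat m(\chi_a(\tau))$ is one of these two points and $W\geq0$. Therefore,
\[
\mathbb{E}\,W(\tau,n(\tau))\ \leq\ 2\,\mathbb{E}\,W(\tau,Z_a\cdot m_0)\ =\ 2\int_\Sph W(\tau,\cdot)\dd\sigma.
\]
By Markov's inequality, \eqref{eq:cost} fails with probability at most $1/100$.

Let $\mathcal{E}_1$ be the event that $\chi_a(\Theta)=1$, $m_0\in D_a$, and $Z_a\cdot m_0\in S$. It depends only on $(a,m_0)$ and has probability at least $\frac13-\frac1{100}-\frac1{10}>\frac15$. Let $\mathcal{E}_2$ be the event that $m_1\notin D_a$ or that \eqref{eq:cost} fails. It has probability at most $1/50$. By Fubini's theorem, there is a pair $(a,m_0)$ in $\mathcal{E}_1$ for which $\mathcal{E}_2$ occurs only for a set of points $m_1$ of measure at most $1/10$. Let $S^+$ be the complement of this set, without the points $\pm m_0$.\qed

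\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Fix a controller and $x_0$. We construct one output $y$ on successive time windows $[t_k,t_{k+1})$ and show that many trajectories remain compatible with it.

\medskip\noindent\emph{Step 1: Constants.} Let $z$ be as in Proposition~\ref{prop:renew}, let $K:=e^z$, and let $s:=(1-\delta^2)N/(N-1)$. Then $s^{(N+1)/2}\leq3/A\leq3/(C_0N)$, so $s<1$ if $C_0$ is large. Define
\[
\alpha:=\sqrt{1-s},\qquad\Theta:=100zN\alpha,\qquad\zeta:=10^6zK^{10}s^{(N+1)/2},\qquad\bar R:=2K^3R.
\]
Note that $\delta^2=\alpha^2+s/N$. If the absolute constant $C_0$ is large enough, then
\begin{equation}\label{eq:const}
(N+1)\alpha^2\geq2,\qquad2K^4\zeta\leq\min\{s,1/\Theta\},\qquad24K^{16}\zeta\leq C_0/A.
\end{equation}
Indeed, a failure of the first inequality would imply $s^{(N+1)/2}>3^{-3/2}$. The second one follows from $s^{(N-1)/2}\leq(3/A)^{1/3}$ and $Ns^{(N+1)/2}\leq3/C_0$, and the third one from $s^{(N+1)/2}\leq3/A$. In particular, $N\alpha^2\geq1$.

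\medskip\noindent\emph{Step 2: The induction hypothesis.} At time $t_k$, we will have defined $y$ on $[0,t_k)$, a continuous positive function $\rho$ on $[t_0,t_k]$, and a frame $\Lambda_k\in\mathcal{L}$. By causality, this determines $u$ on $[0,t_k]$. Let $\rho_k:=\rho(t_k)$ and $P_k:=\rho_k\gamma_{\Lambda_k}^{-s}$. Call a path $x\colon[0,t_k]\to\R^N$ with $x(0)=x_0$ \emph{consistent} if
\begin{itemize}
\item $t\mapsto x(t)-\int_0^tu$ is $\delta$-Lipschitz,
\item $|y-\psi(x)|\leq\varepsilon$ on $[0,t_k)$, and
\item $|x|\geq\rho/2$ on $[t_0,t_k]$.
\end{itemize}
These conditions are preserved under uniform limits, so the consistent paths form a compact set. Let $S_k$ be the closed set of all $n\in\Sph$ such that some consistent path ends at
\[
(\rho_k+w/\rho_k)\,\Lambda_k\cdot n\qquad\text{with some }|w|\leq\zeta P_k^2.
\]
The induction hypothesis is $\sigma(S_k)\geq9/10$.

To start, choose $t_0>0$ such that $|\psi(p)-\psi(x_0)|\leq\varepsilon$ whenever $|p-x_0|\leq2t_0$, and let $y:=\psi(x_0)$ on $[0,t_0)$. Constant input disturbances lead to all points of a ball of radius $\delta t_0$ at time $t_0$. Pick an interior point $\rho_0a_0$ of this ball with $\rho_0>0$ and $a_0\in\Sph$. Let $\Lambda_0:=\exp(z_0X(a_0))$. For sufficiently large $z_0$, we have $\sigma(S_0)\geq9/10$ and $P_0\leq\bar R$.

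\medskip\noindent\emph{Step 3: The output in the next window.} Let $\lambda:=2z/\Theta$ if $P_k\leq\bar R$, and $\lambda:=-2z/\Theta$ otherwise. Run the reference system \eqref{eq:ref} from $(\Lambda_k,\rho_k)$ with $u=\mathcal{C}y$, where $y$ is continued as the held version of $f(\rho)$; see Remark~\ref{rem:hold}. Let $t_{k+1}$ be the time at which $\tau=\int_{t_k}^t\mathrm{d}t/\rho$ reaches $\Theta$. Up to this time, \eqref{eq:ref} and \eqref{eq:P} give
\begin{equation}\label{eq:window}
|\dot\rho|\leq2s,\qquad K^{-2}P_k\leq P\leq K^2P_k,\qquad P\leq\rho.
\end{equation}
Hence the reference system is well defined on the window, and $t_{k+1}$ is finite.

In Step 4, we choose some $a\in\Sph$ and set $\Lambda_{k+1}:=\Lambda(t_{k+1})Z_a$. The function $\rho$ is left unchanged. For any choice of $a$, it follows from \eqref{eq:zoom} and \eqref{eq:P} that
\begin{equation}\label{eq:ratio}
P_{k+1}/P_k\in[K^s,K^{3s}]\ \text{ if }P_k\leq\bar R,\qquad P_{k+1}/P_k\in[K^{-3s},K^{-s}]\ \text{ otherwise}.
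\end{equation}
Within the window, $P$ increases in the first case and decreases in the second case. By induction, starting from $P_0\leq\bar R$, we conclude that
\begin{equation}\label{eq:Pbounds}
\min\{K^{sk}P_0,\,2R\}\ \leq\ P\ \leq\ 2K^6R\qquad\text{on }[t_k,t_{k+1}).
\end{equation}
This includes the case $R=\infty$.

\medskip\noindent\emph{Step 4: The labels.} The signals $y,u,\Lambda,\rho$ are now fixed on the window, and we regard them as functions of $\tau\in[0,\Theta]$. We apply Proposition~\ref{prop:renew} with
\[
S=S_k,\qquad b_\pm=\Lambda^{-1}\cdot(\pm u),\qquad W(\tau,n)=\rho^2\,\big(|q(u,\Lambda,n)|-\alpha\big)_+.
\]
Since $\rho^2\gamma^{-2s}=P^2$, Lemma~\ref{lem:tail} and \eqref{eq:window} allow the choice $I=800zK^4s^{(N+1)/2}P_k^2$. We obtain $a$ and $S^+$, and we claim that $S^+\subset S_{k+1}$.

Fix $m\in S^+$ and the corresponding curve $n$. Let $g:=\Lambda\cdot n$ and $q:=q(u,\Lambda,n)$, and let $\bar q$ be the point of $[-\alpha,\alpha]$ closest to $q$. Then \eqref{eq:cost} gives
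\begin{equation}\label{eq:excess}
\int_0^\Theta\rho^2|q-\bar q|\dd\tau\ \leq\ 200\,I\ \leq\ \tfrac12K^{-6}\zeta P_k^2.
\end{equation}
Let $u_\perp:=u-\ip{u}{g}g$. By \eqref{eq:conf}, \eqref{eq:flow}, \eqref{eq:speed}, and Lemma~\ref{lem:side},
\begin{equation}\label{eq:gdot}
\rho\dot g=u_\perp+v,\qquad\ip{v}{g}=0,\qquad|v|\leq\frac8\Theta\sqrt{1-\ip{u}{g}^2}.
\end{equation}

\medskip\noindent\emph{Step 5: The radius.} Since $n(0)\in S_k$, some consistent path ends at $(\rho_k+w_0/\rho_k)\,\Lambda_k\cdot n(0)$ with $|w_0|\leq\zeta P_k^2$. We continue this path by $x:=rg$, where
\[
r:=\rho+\frac w\rho,\qquad w'=-\frac{7z}\Theta\,w+\rho^2(q-\bar q),\qquad w|_{\tau=0}=w_0.
\]
By \eqref{eq:excess}, we have $|w|\leq2\zeta P_k^2$ on the window. Together with \eqref{eq:const} and \eqref{eq:window}, this gives
\begin{equation}\label{eq:w}
|w|\leq2K^4\zeta P^2,\qquad|w|/\rho^2\leq\min\{s,1/\Theta\}.
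\end{equation}
In particular, $\rho/2\leq r\leq2\rho$. Using \eqref{eq:Pbounds} and \eqref{eq:const}, we also get
\[
|r^2-\rho^2|\ \leq\ 3|w|\ \leq\ 24K^{16}\zeta\min\{\rho,R\}^2\ \leq\ \frac{C_0}A\min\{\rho,R\}^2.
\]
Since $|y-f(\rho)|\leq\varepsilon/2$, condition \eqref{eq:f} implies $|y-\psi(x)|\leq\varepsilon$.

\medskip\noindent\emph{Step 6: The input disturbance.} Write $\dot x-u=d_\parallel g+d_\perp$ with $\ip{d_\perp}{g}=0$. From \eqref{eq:ref}, \eqref{eq:q}, and \eqref{eq:gdot}, we obtain
\[
d_\parallel=-\bar q+s\lambda-\Big(\frac{7z}\Theta+\dot\rho\Big)\frac w{\rho^2},\qquad d_\perp=\frac w{\rho^2}\,u_\perp+\frac r\rho\,v.
\]
By \eqref{eq:window} and \eqref{eq:w}, we have $|d_\parallel+\bar q|\leq11zs/\Theta=0.11\,s/(N\alpha)$. Since $|\bar q|\leq\alpha$ and $N\alpha^2\geq1$, it follows that
\[
d_\parallel^2\ \leq\ \bar q^2+\frac s{4N}.
\]
Next, $|\bar q|\leq|q|\leq|\ip{u}{g}|+s$ implies $\bar q^2\leq\ip{u}{g}^2+2s$, and therefore $1-\ip{u}{g}^2\leq\alpha^2-\bar q^2+3s$. Since $|u_\perp|^2\leq1-\ip{u}{g}^2$, we get
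\[
|d_\perp|^2\ \leq\ \Big(\frac{17}\Theta\Big)^2\big(1-\ip{u}{g}^2\big)\ \leq\ \frac{\alpha^2-\bar q^2+3s}{4N}.
\]
Adding the two estimates gives $|\dot x-u|^2\leq\alpha^2+s/N=\delta^2$. Thus the continued path is consistent on $[0,t_{k+1}]$.

Its final direction is $\Lambda(t_{k+1})\cdot(Z_a\cdot m)=\Lambda_{k+1}\cdot m$. By \eqref{eq:excess} and \eqref{eq:ratio}, the final value of $w$ satisfies
\[
|w|\ \leq\ \big(K^{-7}+\tfrac12K^{-6}\big)\zeta P_k^2\ \leq\ K^{-6}\zeta P_k^2\ \leq\ \zeta P_{k+1}^2.
\]
Hence $m\in S_{k+1}$, which completes the induction.

\medskip\noindent\emph{Step 7: The limit.} By \eqref{eq:Pbounds}, the function $\rho\geq P$ has a positive lower bound. So the lengths of the windows have a positive lower bound, and $t_k\to\infty$. For every $k$, there is a consistent path on $[0,t_k]$. All these paths are $2$-Lipschitz and belong to the same output $y$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a path $x$ that is consistent on every $[0,t_k]$. Then $(x,y)$ is a solution with $|x|\geq\rho/2\geq P/2$ after time $t_0$, and \eqref{eq:Pbounds} gives $\liminf|x(t)|\geq R$.\qed

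\subsection{Proofs of Lemma~\ref{lem:cover} and Proposition~\ref{prop:sweep}}\label{app:upper}
\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We first cover the unit sphere of $\R^{N-1}$ by caps of radius $\theta_0-4\phi$ with centers $o_1,\ldots,o_M$. For $N=2$, take its two points. For $k:=N-2\geq1$, we use the argument of Rogers \cite{Rogers}. Let $\theta_1:=\theta_0-5\phi$. The definition of $\phi$ gives $\theta_1\geq\phi$ and $\sin\theta_1\geq(1-1/N)\sin\theta_0$. By \eqref{eq:cap},
\[
\sigma_k(\theta_1)\geq cN^{-1/2}\sin^k\theta_0,\qquad1\leq\kappa:=\sigma_k(\theta_1)/\sigma_k(\phi)\leq(CN)^N.
\]
Choose $\lceil\ln\kappa/\sigma_k(\theta_1)\rceil$ independent uniform centers. Their caps of radius $\theta_1$ leave an expected measure of at most $1/\kappa$ uncovered. Fix a choice that achieves this bound. Among the points at an angle greater than $\theta_1+\phi$ from all these centers, take a maximal $2\phi$-separated set. The open caps of radius $\phi$ around its points are disjoint and uncovered, so it has at most $1/\sigma_k(\theta_1)$ points. Add them to the centers. Now every point is within $\theta_1+\phi=\theta_0-4\phi$ of a center, and
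\[
M\ \leq\ (2+\ln\kappa)/\sigma_k(\theta_1)\ \leq\ CN^2\sin^{2-N}\theta_0.
\]
Define $v_{j,i}:=(\cos j\phi,\ o_i\sin j\phi)$. A vector $g$ as in the lemma is within $2\phi$ of $(\cos j\phi,\ o\sin j\phi)$ for some unit vector $o$. The map $o\mapsto(\cos j\phi,\ o\sin j\phi)$ does not increase angles, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sweep}]
Consider a trial that starts at $t'$. Since $\Psi$ is continuous and $|y-\Psi|\leq\varepsilon$, we have
\begin{equation}\label{eq:trial}
|\Psi-\Psi(t')|\leq5\varepsilon\ \text{ throughout the trial},\qquad\pm\big(\Psi(t^\pm)-\Psi(t')\big)\geq\varepsilon\ \text{ if }t^\pm<\infty.
\end{equation}
Thus each trial has length $h$ or changes $\Psi$ by at least $\varepsilon$, and the trials do not accumulate. A success increases $\Psi$ by at least $\varepsilon$, and a failure decreases it by at most $5\varepsilon$. A trial during which $\dot\Psi\geq6\varepsilon/h$ is a success, because \eqref{eq:trial} excludes both other endings.

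Let $g:=\xi/|\xi|$ and $\beta:=\angle(g,e_1)\in[0,\pi]$. Call a stage \emph{ascending} if it ends with its $M$th failure and \emph{descending} otherwise. A stage lasts at most $13Mh$. During a stage contained in $[t_1,t_2]$, the vector $g$ therefore turns by at most $13Mh\cdot2L/\Gamma=\phi$.

Suppose that such a stage has level $j$ and starts with $|\beta-j\phi|\leq2\phi$. By Lemma~\ref{lem:cover}, there is an index $i$ with $\angle(g,v_{j,i})\leq\theta_0-\phi$ throughout the stage. During every trial of $v_{j,i}$ in this stage,
\[
\dot\Psi\ \geq\ \Gamma\big(\cos(\theta_0-\phi)-\cos\theta_0\big)\ \geq\ \tfrac12\Gamma\phi\sin\theta_0\ =\ 6\varepsilon/h.
\]
So the index $i$ never fails, and the stage is descending.

Now suppose that a stage in $[t_1,t_2]$ starts with $\beta\geq j\phi$. If it is descending, then it ends with $\beta\geq\max\{j-1,0\}\,\phi$. If it is ascending, then it must have started with $\beta>(j+2)\phi$. In that case $j+2<Q$, and it ends with $\beta\geq(j+1)\phi$. Hence the property $\beta\geq j\phi$ passes on to the next stage, and it prevents a jump from level $Q$ to level $0$. This property holds trivially at level $0$. Consequently, at most one stage contained in $[t_1,t_2]$ ends with such a jump.

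An ascending stage changes $\Psi$ by at least $-5M\varepsilon$, and a descending stage changes it by at least $12M\varepsilon-5M\varepsilon$. So every stage increases $\Psi+6M\varepsilon j$ by at least $M\varepsilon$, except for an additional loss of $6M\varepsilon(Q+1)$ at a jump. On any subinterval of a stage, $\Psi$ decreases by at most $(5M+15)\varepsilon\leq20M\varepsilon$. The interval $[t_1,t_2]$ consists of $k\geq0$ complete stages and at most two such subintervals. Therefore,
\[
\Psi(t_2)-\Psi(t_1)\ \geq\ \big(k-6Q-6(Q+1)-40\big)M\varepsilon,\qquad t_2-t_1\leq13Mh\,(k+2).
\]
It follows that $\Psi(t_2)-\Psi(t_1)\geq\nu(t_2-t_1)-(12Q+48)M\varepsilon$. Since $Q\geq60$, we have $(12Q+48)M\varepsilon\leq13QM\varepsilon\leq\Gamma^2/L$ by \eqref{eq:par}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}
In this proof, constants may depend on $F_0,F,\psi$, but not on $\delta$ or $\varepsilon$. After subtracting a constant from the output and making a linear change of the state, we may assume that $\psi(x)=-|x|^2/2+O(|x|^3)$.

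\medskip\noindent(a) Let $\xi:=F(x)^\top\nabla\psi(x)$ and $\Psi:=\psi(x)$, so that $\dot\Psi=\ip{\nabla\psi}{F_0}+\ip{\xi}{u+\du}$. On a fixed ball around $0$, the quantities $|\xi|^2$, $-\psi(x)$, and $|x|^2$ are comparable, $\ip{\nabla\psi}{F_0}=O(|x|^2)$, and $|\dot\xi|\leq2L$ for some constant $L$. On a smaller closed ball $\mathcal{B}$, which depends on $\delta$, we have $|\ip{\nabla\psi}{F_0}|\leq\frac12(1-\delta)|\xi|$. On $\mathcal{B}$, the last inequality in \eqref{eq:xi} therefore holds with $(1+\delta)/2$ in place of $\delta$.

Use the sweeping controller with parameters $((1+\delta)/2,\varepsilon,L)$. By \eqref{eq:Gamma}, $\Gamma^2\leq C\varepsilon(1-\delta)^{-(N+1)/2}$. As long as the solution stays in $\mathcal{B}$, the proof of Theorem~\ref{thm:upper} gives \eqref{eq:iss} with $y_\ast=0$ and with $C\Gamma^2$ in place of $\Delta$. If $|x(0)|$ and $\varepsilon$ are small, then the right-hand side is less than the minimum of $-\psi$ on the boundary of $\mathcal{B}$. So the solution stays in $\mathcal{B}$, and (a) follows.

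\medskip\noindent(b) Let $B:=F(0)$. For $p\in\Sph$, the Hessian of $p\mapsto|B^\top p|$ is positive definite on $p^\perp$. Hence $p\mapsto|B^\top p|-r_0|p|$ is convex for some $r_0>0$. It is the support function of a compact convex set $\mathcal{K}=-\mathcal{K}$ with $B\Ball=\mathcal{K}+r_0\Ball$. Let $\delta_1:=2\delta-1>0$. For $u\in\Ball$, let $\Pi(u)$ be the point of $\mathcal{K}$ closest to $Bu$, and let $\tilde u:=Bu-\delta_1\Pi(u)$. With the operator norm $\|B\|$, we have
\[
|\tilde u|\leq U:=r_0+(1-\delta_1)\|B\|,\qquad\tilde u+\delta_1r_0\Ball\ \subset\ B(u+\delta_1\Ball).
\]
If $|x|$ is sufficiently small in terms of $1-\delta$, then, for all $u\in\Ball$,
\begin{equation}\label{eq:incl}
B(u+\delta_1\Ball)\ \subset\ F_0(x)+F(x)(u+\delta\Ball).
\end{equation}
The ratio $\tilde\delta:=\delta_1r_0/U$ satisfies $0<1-\tilde\delta\leq C(1-\delta)$. For $\delta$ near $1$ and a suitable $c_1>0$, we thus have
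\[
A(N,\tilde\delta)\geq C_0N,\qquad r_\ast^2:=c_1\varepsilon(1-\delta)^{-(N+1)/2}\ <\ A(N,\tilde\delta)\,\varepsilon/(2C_0).
\]
If $\varepsilon$ is small, then \eqref{eq:incl} and $|\psi(x)+|x|^2/2|\leq\varepsilon/2$ hold for $|x|\leq r_\ast$.

Consider any piece of a solution of \eqref{eq:aff} on $[0,T]$ with $|x(T)|<r_\ast$. With the output on $[0,T)$ fixed, the map from the future output to $\tilde u$ is a controller of amplitude $U$ for the single integrator. By Remark~\ref{rem:scale}, we may apply Theorem~\ref{thm:gain}(a) to it, with ratio $\tilde\delta$, noise bound $\varepsilon/2$, and initial state $x(T)$. The resulting trajectory reaches $|x|=r_\ast$ in finite time. Until then, it is also a solution of \eqref{eq:aff} with disturbances as in \eqref{eq:bounds}.

So every finite piece of a solution can be continued until $|x|\geq r_\ast$. By forward completeness, it can also be continued for one unit of time with $\du=0$ and a held output. Alternating these two continuations, we obtain a solution on $[0,\infty)$ with $\limsup|x(t)|\geq r_\ast$.\qed

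\end{document}
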